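\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{Grouping Sensors for Quickest Change Detection\\ When a Decomposable Graph Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quickest change detection is studied for sensors whose observations follow one decomposable graphical model before the change and another, with a different graph, after it. If the graphs coincide, data need to be pooled only within cliques. If they differ, pooling based on their union can require groups that grow with the network, even for two chains. It is shown that the number of sensors that must pool their data is, in the worst case, exactly $\omega_0+\omega_1-1$, where $\omega_0$ and $\omega_1$ bound the clique sizes of the two graphs. With groups of this size, the optimum centralized statistic is an explicit sum of local statistics, each of which is small when the change is small. Moreover, some single group attains the optimum delay up to a factor that does not depend on the distributions. With one sensor fewer per group, both properties can fail. With one sensor more, every local statistic can be made a log-likelihood ratio in its own right. The exact group size for detection is also found for Gaussian observations, where it can be smaller.
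\end{abstract}

\section{Introduction}

A sensor network that watches a power grid or a pipeline often has to detect a change in the connections of the system itself. A line trips or a valve closes, and the pattern of dependence among the sensors is altered. Detecting such an event early, under a limit on false alarms, is a quickest change detection (QCD) problem. If all observations reach a fusion center, the CUSUM procedure \cite{page} is minimax optimal \cite{lorden,moustakides}.

Sending everything to the fusion center is costly. Censoring \cite{rago} and ordered transmissions \cite{blum} lower the cost by giving priority to local statistics of large magnitude, so both need statistics whose magnitude reflects evidence. For dependent sensors, Chen, Blum and Sadler \cite{chen} obtain such statistics by pooling the data within each clique of a decomposable graphical model (DGM). Their main results assume that the graph survives the change. For two different graphs they propose to use the cliques of the union \cite[Sec.~IV-D]{chen}.

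The union need not be decomposable, however, and repairing it can be expensive. Place $k^2$ sensors in a square array, and let one chain snake along the rows and the other along the columns. Each chain has cliques of size two. Their union is the $k\times k$ grid, which has treewidth $k$, so every decomposable graph containing it has a clique of more than $k$ sensors. This raises the question answered here: \emph{how many sensors really have to pool their data when the graph changes?}

The closest work comes from testing and learning graphical models. For models on a common graph, bounds on a global divergence by local divergences are given in \cite{dp,ding}. For two different trees, Daskalakis and Pan \cite{dp} construct a common factorization with at most six variables per factor. For larger cliques, the orderings of \cite[Thm.~1.7]{vdhk} give common factorizations with factor sizes bounded polylogarithmically in the number of vertices. The tests in \cite{canonne} allow different graphs, but use differences of local entropies in addition to local divergences.

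Two ideas from that literature are used below. Bhattacharyya \emph{et al.} \cite{bgpv} compare two trees through conditional mutual informations of triples. Chechetka and Guestrin \cite{cg} bound the dependence across a separator by terms that involve the separator and one clique's worth of further variables. We know of no published determination of the necessary group size.

\subsection{Our Contributions}

Let the cliques have at most $\omega_0$ sensors before the change and at most $\omega_1$ after it. We show that the answer is
\begin{equation}\label{rstar}
r^*=\omega_0+\omega_1-1,
\end{equation}
however large the network is and however the graphs are interleaved.

The main tool is an identity that writes the log-likelihood ratio as a sum of local log-likelihood ratios on $r^*+1$ sensors each (Theorem \ref{thm:identity}). It uses neither the union graph nor a common factorization. A refinement computes the optimum statistic with groups of $r^*$ sensors (Theorem \ref{thm:compute}). An adaptation of the argument in \cite{cg} shows that some group of $r^*$ sensors always sees a fixed fraction of the change (Theorem \ref{thm:detect}). We then prove that neither result holds with $r^*-1$ sensors, for any $\omega_0$ and $\omega_1$ (Theorem \ref{thm:converse}). Finally, we find the exact size for detection with Gaussian data (Theorem \ref{thm:gauss}).

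\subsection{Problem Formulation}

The sensors form the set $V=\{1,\dots,M\}$. A \emph{group} is any set $A\subseteq V$ of sensors that pool their data, and $x_A$ denotes its observations in one time slot. The following assumptions hold throughout.

\begin{assumption}\label{as1}
The observation vectors are independent across time slots. Their probability density function (pdf) is $f_0$ before an unknown time $\tau$ and $f_1$ from $\tau$ on. Both pdfs are known and strictly positive with respect to a product of $\sigma$-finite measures, so discrete data are included. The Kullback--Leibler divergences $D=D(f_1\|f_0)$ and $D'=D(f_0\|f_1)$ are positive and finite.
\end{assumption}

\begin{assumption}\label{as2}
For $i=0,1$, the pdf $f_i$ is pairwise Markov with respect to a decomposable graph $\G_i$ on $V$ whose cliques have at most $\omega_i$ vertices.
\end{assumption}

Graphs that are not decomposable are covered by triangulating each one separately. We write $\E_i$ for expectation under $f_i$, use $f_i$ also for marginal and conditional pdfs, and set $\ell=\log(f_1/f_0)$. Identities between functions hold almost everywhere.

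Let $D_A$ be the divergence of $f_1(x_A)$ from $f_0(x_A)$. Suppose that the mean time to a false alarm must be at least $\gamma$. By Lorden's theorem \cite{lorden}, the smallest worst case average detection delay is $(1+o(1))\log\gamma/D$ as $\gamma\to\infty$. For a procedure that sees only the group $A$, it is $(1+o(1))\log\gamma/D_A$. Thus $D/D_A$ is the asymptotic ratio of the two delays.

We call $L(x_A)$ a \emph{local test} if $\E_0e^{L}=1$. Such a statistic is the log-likelihood ratio of some alternative to $f_0(x_A)$, so the group can threshold it, or run a CUSUM on it, with the usual false alarm guarantees. Every local test satisfies
\begin{equation}\label{testfacts}
\E_0\min\{L^2,1\}\le -e\,\E_0L,\qquad \E_1L\le D_A .
\end{equation}
The first inequality follows from $e^t-1-t\ge\min\{t^2,1\}/e$. The second is Jensen's inequality applied to $e^Lf_0(x_A)/f_1(x_A)$ under $f_1$.

\begin{definition}\label{def}
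Fix $\omega_0$ and $\omega_1$. A size $r$ is \emph{sufficient for detection} if for each pair of graphs there is a constant $c$ such that all admissible $f_0,f_1$ satisfy
\begin{equation}\label{detect}
D\le c\max_{|A|\le r}D_A .
\end{equation}
It is \emph{sufficient for computation} if for each pair of graphs there are constants $N$ and $c$ such that all admissible $f_0,f_1$ admit a representation
\begin{equation}\label{compute}
\ell=\sum_{k=1}^NL_k(x_{A_k}),\qquad |A_k|\le r,\qquad \E_0\min\{L_k^2,1\}\le cD' .
\end{equation}
\end{definition}

The last condition in (\ref{compute}) says that magnitude reflects evidence. A group that censors at level $\theta\le1$ then transmits with probability at most $cD'/\theta^2$ before the change. By (\ref{testfacts}), the centralized statistic $\ell$ meets the condition with $c=e$. The clique statistics of \cite{chen} for a common graph also meet it, since they are bounded combinations of marginal log-likelihood ratios.

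Some such condition is needed. One can always subtract the clique terms of $\log f_0$ from those of $\log f_1$, but these terms remain large as $f_1$ approaches $f_0$ and cancel only at the fusion center.

\subsection{Paper Organization}

Section \ref{sec:dgm} collects the facts about DGMs that we need. Section \ref{sec:comp} develops the distributed computation. Section \ref{sec:size} determines the smallest sufficient group size, in general and for Gaussian data. Section \ref{sec:num} evaluates the lower bound example, and Section \ref{sec:concl} concludes.

\section{Decomposable Graphical Models}\label{sec:dgm}

For positive pdfs, the pairwise Markov property implies the global one: if $Z$ separates $A$ from $B$ in the graph, then $X_A$ and $X_B$ are independent given $X_Z$ \cite{lauritzen}.

An ordering of the vertices is \emph{perfect} if, for each $u$, the set $T_u$ of earlier neighbors of $u$ is complete. A decomposable graph has a perfect ordering that starts at any prescribed vertex \cite{ty}. The restriction of a perfect ordering to an induced subgraph is again perfect. We use two standard properties.

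\emph{(P1) $T_u$ separates $u$ from the other earlier vertices.} Otherwise, take a shortest path from $u$ to an earlier vertex that avoids $T_u$. It has interior vertices, and they all come after $u$. The last of them in the ordering has two earlier neighbors on the path. These are adjacent, so the path can be shortened, a contradiction. It follows that a Markov pdf $g$ equals $\prod_ug(x_u|x_{T_u})$.

\emph{(P2) For any positive pdf $g$, Markov or not, $\sum_u\log g(x_u|x_{T_u})$ is the same for all perfect orderings.} To see this, define $\phi_B$ by M\"obius inversion of $\log g(x_A)=\sum_{\emptyset\ne B\subseteq A}\phi_B$. Then $\log g(x_u|x_{T_u})$ is the sum of $\phi_B$ over the complete sets $B$ whose last vertex is $u$. The total is therefore the sum of $\phi_B$ over all nonempty complete sets.

Label the sensors so that $1,\dots,M$ is a perfect ordering of $\G_0$. Let $S_v$ be the set of earlier $\G_0$-neighbors of $v$. Let $V_v$ be the connected component of $v$ in the subgraph of $\G_0$ induced by $\{v,\dots,M\}$. By (P1), the neighbors of $V_v$ outside $V_v$ are exactly the vertices of $S_v$. Hence
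\begin{equation}\label{screen}
f_0(x_u|x_Y)=f_0\big(x_u\,|\,x_{(Y\cap V_v)\cup S_v}\big)\quad\text{whenever } u\in V_v\setminus Y\text{ and }S_v\subseteq Y .
\end{equation}
Each component of $V_v\setminus\{v\}$ equals $V_j$, where $j$ is its first vertex. Let $Q_v$ be the set of these vertices $j$, the \emph{children} of $v$. Then
\begin{equation}\label{children}
v\in S_j\subseteq S_v\cup\{v\},\qquad j\in Q_v .
\end{equation}
This arranges the sensors in a forest. Its roots $j$ have $S_j=\emptyset$, and their sets $V_j$ are the components of $\G_0$.

For the second graph we use $M$ different orderings. For each $v$, fix a perfect ordering of $\G_1$ that starts at $v$, and let $T_{v,u}$ be the set of earlier $\G_1$-neighbors of $u$ in that ordering. Note that $|S_v|\le\omega_0-1$ and $|T_{v,u}|\le\omega_1-1$. Define
\begin{align}
Z_{v,u}&=S_v\cup(T_{v,u}\cap V_v),\label{Z}\\
\mathcal P&=\{(v,u): u\in V_v\setminus\{v\},\ u\text{ is not adjacent to }v\text{ in }\G_1\}.\label{P}
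\end{align}
Since $u>v$ for every such pair, $|\mathcal P|\le M(M-1)/2$.

\subsubsection*{Illustration of (\ref{screen})--(\ref{P}) with two chains}
Let $\G_0$ be the chain $1-2-3-4$ and $\G_1$ the chain $2-4-1-3$. Their union is complete, so the union approach uses one group of four sensors. Here $V_v=\{v,\dots,4\}$ and $\mathcal P=\{(1,2),(2,3),(3,4)\}$. We find $T_{1,2}=\{4\}$ and $T_{2,3}=T_{3,4}=\{1\}$. Hence $Z_{1,2}=\{4\}$, $Z_{2,3}=\{1\}$ and $Z_{3,4}=\{2\}$, and the construction below uses at most three sensors at a time.

\section{Distributed Computation of the Log-Likelihood Ratio When the Graph Changes}\label{sec:comp}

We first compute the statistic as if $\G_1$ were the graph under both hypotheses, and then correct the error one pair of sensors at a time. The corrections are the pre-change information densities
\begin{equation}\label{iota}
\iota(u;B|Z)=\log\frac{f_0(x_u|x_{Z\cup B})}{f_0(x_u|x_Z)},\qquad u\notin Z\cup B .
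\end{equation}
Integrating over $x_u$ shows that $-\iota(u;B|Z)$ is a local test. In particular, $\E_0\,\iota(u;B|Z)\ge0$.

\begin{theorem}\label{thm:identity}
Under Assumptions \ref{as1} and \ref{as2},
\begin{equation}\label{identity}
\ell=\sum_{u=1}^M\log\frac{f_1(x_u|x_{T_{1,u}})}{f_0(x_u|x_{T_{1,u}})}\;-\sum_{(v,u)\in\mathcal P}\iota(u;v|Z_{v,u}).
\end{equation}
Each term, taken with its sign, is a local test on at most $\omega_0+\omega_1$ sensors, and its pre-change mean lies in $[-D',0]$.
\end{theorem}

\begin{IEEEproof}
For disjoint $U,S\subseteq V$ and a perfect ordering of $\G_1$ with sets $T_u$, put
\begin{equation}\label{F}
F(U|S)=\sum_{u\in U}\log f_0\big(x_u\,|\,x_{(T_u\cap U)\cup S}\big).
\end{equation}
Apply (P2) to the pdf $f_0(x_U|x_S)$ and the subgraph of $\G_1$ induced by $U$. This shows that $F(U|S)$ does not depend on the ordering, so we may change the ordering at every step.

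Fix $v$ and use the ordering that starts at $v$. By (\ref{Z}),
\begin{equation}\label{step1}
F(V_v|S_v)=\log f_0(x_v|x_{S_v})+\sum_{u\in V_v\setminus\{v\}}\log f_0(x_u|x_{Z_{v,u}}).
\end{equation}
Let $j\in Q_v$ and $u\in V_j$. The set $Z_{v,u}\cup\{v\}$ contains $S_j$ by (\ref{children}), and it meets $V_j$ in $T_{v,u}\cap V_j$. Using (\ref{screen}) for $V_j$, and keeping the same ordering, we get
\begin{equation}\label{step2}
\sum_{j\in Q_v}F(V_j|S_j)=\sum_{u\in V_v\setminus\{v\}}\log f_0(x_u|x_{Z_{v,u}\cup\{v\}}).
\end{equation}
If $u$ is adjacent to $v$ in $\G_1$, then $v\in Z_{v,u}$, and the terms for $u$ in (\ref{step1}) and (\ref{step2}) agree. Subtracting gives
\begin{equation}\label{step3}
F(V_v|S_v)-\sum_{j\in Q_v}F(V_j|S_j)=\log f_0(x_v|x_{S_v})-\sum_{u:(v,u)\in\mathcal P}\iota(u;v|Z_{v,u}).
\end{equation}

Now sum (\ref{step3}) over $v$. The left side telescopes to the sum of $F(V_j|\emptyset)$ over the roots $j$, which equals $F(V|\emptyset)$ by (\ref{screen}). The first terms on the right add up to $\log f_0$ by (P1). Therefore
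\begin{equation}\label{step4}
F(V|\emptyset)-\log f_0=-\sum_{(v,u)\in\mathcal P}\iota(u;v|Z_{v,u}).
\end{equation}
By (P1) for $\G_1$, the first sum in (\ref{identity}) is $\log f_1-F(V|\emptyset)$. Adding (\ref{step4}) proves (\ref{identity}).

A term of the first sum involves at most $\omega_1$ sensors, and integrating over $x_u$ shows that it is a local test. A correction involves at most $2+|Z_{v,u}|\le\omega_0+\omega_1$ sensors. All terms have integrable positive parts and nonpositive means under $f_0$. The means add up to $\E_0\ell=-D'$, so each is at least $-D'$.
\end{IEEEproof}

If $\G_0=\G_1$, the first sum alone equals $\ell$. Every correction then has mean zero and vanishes by (\ref{testfacts}). In that case (\ref{identity}) is a vertex-by-vertex form of the decomposition in \cite{chen}, with each separator term assigned to a single clique.

The largest corrections have one sensor more than $r^*$. The next theorem splits each of them in two without losing control of the magnitudes.

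\begin{theorem}\label{thm:compute}
Under Assumptions \ref{as1} and \ref{as2}, (\ref{compute}) holds with $r=r^*$, $N\le M^2$ and $c=e$. The groups depend only on the graphs, and each statistic depends only on the marginal pdfs of its own group.
\end{theorem}

\begin{IEEEproof}
By Theorem \ref{thm:identity} and (\ref{testfacts}), every term $L$ in (\ref{identity}) satisfies $\E_0\min\{L^2,1\}\le eD'$. The terms of the first sum involve at most $\omega_1\le r^*$ sensors. If $T_{v,u}\not\subseteq V_v$, then $|T_{v,u}\cap V_v|\le\omega_1-2$, so the correction for $(v,u)$ involves at most $r^*$ sensors. We keep all these terms.

Consider a pair $(v,u)\in\mathcal P$ with $T=T_{v,u}\subseteq V_v$, so that $Z_{v,u}=S_v\cup T$. Let $j\in Q_v$ be the child with $u\in V_j$, and put $Y=T\cup(S_j\setminus\{v\})$. Both $Y\cup\{v\}$ and $Z_{v,u}\cup\{v\}$ contain $S_j$ and meet $V_j$ in $T\cap V_j$. By (\ref{screen}), they give the same conditional pdf of $x_u$. Also $Y\cup S_v=Z_{v,u}$ by (\ref{children}). Hence
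\begin{equation}\label{split}
\iota(u;v|Z_{v,u})=\iota(u;v|Y)-\iota(u;S_v|Y).
\end{equation}
The two new terms involve the groups $\{u\}\cup T\cup S_j$ and $\{u\}\cup T\cup S_v$, each of size at most $r^*$.

It remains to bound their magnitudes. Since $v$ precedes $u$ and $v\notin T$, property (P1) shows that $T$ separates $u$ from $v$ in $\G_1$. So does $Y\supseteq T$, and thus $f_1(x_u|x_{Y\cup\{v\}})=f_1(x_u|x_Y)$. The chain rule for divergence now gives
\begin{equation}\label{splitbound}
D'\ge\E_0\log\frac{f_0(X_u|X_{Y\cup\{v\}})}{f_1(X_u|X_Y)}
=\E_0\,\iota(u;v|Y)+\E_0\log\frac{f_0(X_u|X_Y)}{f_1(X_u|X_Y)}\ge\E_0\,\iota(u;v|Y).
\end{equation}
The left side of (\ref{split}) has nonnegative mean, so $\E_0\,\iota(u;S_v|Y)\le D'$ as well. The negative of each information density is a local test, and the required bound does not depend on sign. Thus (\ref{testfacts}) gives the bound $eD'$ for both new terms. In total there are at most $M+2|\mathcal P|\le M^2$ statistics.
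\end{IEEEproof}

The ordered-CUSUM algorithm of \cite{chen} reproduces the centralized alarm time for any statistics that add up to $\ell$. It can therefore be run on either decomposition. Our results concern the size of the groups, and we make no claim that their number is minimal.

For two trees, the argument of \cite{bgpv}, read pointwise, gives fewer groups. In that case the left side of (\ref{step4}) is the sum of $\iota(u;v|\emptyset)$ over the edges of $\G_1$ minus the same sum over $\G_0$. By Brualdi's exchange theorem \cite{brualdi}, the edges $uv$ of $\G_1\setminus\G_0$ can be matched with the edges $ab$ of $\G_0\setminus\G_1$ so that $u,a,b,v$ lie in this order on a path of $\G_0$. For such a pair,
\begin{equation}\label{trees}
\iota(u;v|\emptyset)-\iota(a;b|\emptyset)=-\iota(v;a|u)-\iota(a;b|v).
\end{equation}
So for two trees, $\ell$ is a sum of at most $3M$ local tests on at most $r^*=3$ sensors each.

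\section{The Smallest Sufficient Group Size}\label{sec:size}

\subsection{Detection by a Single Group}

Applying $\E_1$ to (\ref{identity}) and using (\ref{testfacts}) shows that $r^*+1$ is sufficient for detection. To reach $r^*$, we condition on a separator of one graph and run through the cliques of the other, following the idea of \cite{cg}.

\begin{theorem}\label{thm:detect}
Let $A_{v,u}=S_v\cup T_{v,u}\cup\{u\}$, so that $|A_{v,u}|\le r^*$. Under Assumptions \ref{as1} and \ref{as2},
\begin{equation}\label{vis}
D\le\sum_{v=1}^M\sum_{u\notin S_v}D_{A_{v,u}}\le M^2\max_{|A|\le r^*}D_A .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Fix $v$ and write $S=S_v$. Define the conditional pdf
\begin{equation}\label{g}
g(x_{V\setminus S}|x_S)=\prod_{u\notin S}f_0(x_u|x_{T_{v,u}\cup S}).
\end{equation}
By (P1) and the global Markov property, $f_1(x_{V\setminus S}|x_S)$ is the same product with $f_1$ in place of $f_0$. Therefore
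\begin{equation}\label{gdiv}
\E_1\log\frac{f_1(X_{V\setminus S}|X_S)}{g(X_{V\setminus S}|X_S)}
=\sum_{u\notin S}\big(D_{A_{v,u}}-D_{A_{v,u}\setminus\{u\}}\big)\le\sum_{u\notin S}D_{A_{v,u}} .
\end{equation}

Let $W=V\setminus(V_v\cup S)$. Under $f_0$, the blocks $X_{V_v}$ and $X_W$ are independent given $X_S$. Hence each factor in (\ref{g}) depends only on $x_S$ and on the block that contains $u$, and the blocks are independent under $g$ too. Since $v$ comes first in its ordering, $g(x_v|x_S)=f_0(x_v|x_S)$. As $S\subseteq\{1,\dots,v-1\}\subseteq S\cup W$, we obtain
\[
g(x_v|x_1,\dots,x_{v-1})=f_0(x_v|x_S)=f_0(x_v|x_1,\dots,x_{v-1}).
\]
Expand the left side of (\ref{gdiv}) by the chain rule, taking the sensors of $V\setminus S$ in increasing order. All terms are nonnegative, and the term for $v$ is $D_{\{1,\dots,v\}}-D_{\{1,\dots,v-1\}}$. This difference is therefore at most the right side of (\ref{gdiv}). Summing over $v$ proves (\ref{vis}).
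\end{IEEEproof}

The factor in (\ref{vis}) cannot be smaller than $M/r^*$, as independent and identical sensors show. For two trees it can be taken to be $3M$, by (\ref{trees}) and (\ref{testfacts}).

\subsection{Lower Bound on the Group Size}

The next example shows that a change can hide from every group of $r^*-1$ sensors. Two sets of sensors almost always indicate the same state, and the change switches which of them a further sensor follows. The switch matters only when the two indications disagree, and the likeliest disagreement can be recognized only by reading every sensor.

\begin{example}\label{ex:binary}
Let $M=r^*$. The observations are $a\in\{0,1\}^{\omega_0-1}$, $b\in\{0,1\}^{\omega_1-1}$ and $z\in\{-1,1\}$, where an empty vector counts as zero. Write $|a|$ for the number of ones in $a$. For $\lambda\ge1$ and $\eta>0$, let
\[
\mu(a,b)\propto\lambda^{|a|+|b|}\eta^{|a||b|}.
\]
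Set $\phi(a)=-1$ if $a=0$ and $\phi(a)=1$ otherwise. Set $\psi(b)=1$ if $b=0$ and $\psi(b)=-1$ otherwise. Define
\begin{equation}\label{binary}
f_0(a,b,z)=\mu(a,b)\frac{2+z\phi(a)}4,\qquad f_1(a,b,z)=\mu(a,b)\frac{2+z\psi(b)}4 .
\end{equation}
Let $\G_0$ contain all edges with at least one end among the $a$-sensors, and $\G_1$ all edges with at least one end among the $b$-sensors. These graphs are decomposable, with clique sizes $\omega_0$ and $\omega_1$. Since $|a||b|=\sum_{i,j}a_ib_j$, each pdf factors over complete sets of its graph, and Assumption \ref{as2} holds.

The indications $\phi$ and $\psi$ disagree exactly on $E=E_0\cup E_1$, where $E_0=\{a=0,b=0\}$ and $E_1=\{a\ne0,b\ne0\}$. Choose $\eta$ so small that $\mu(E_1)\le\mu(E_0)/(1+\lambda)$.
\end{example}

\begin{theorem}\label{thm:converse}
In Example \ref{ex:binary}, every group with $|A|<r^*$ satisfies
\begin{equation}\label{conv1}
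D_A\le 5D/\lambda .
\end{equation}
If $\ell=\sum_{k=1}^NL_k(x_{A_k})$ with all $|A_k|<r^*$, then
\begin{equation}\label{conv2}
\max_k\E_0\min\{L_k^2,1\}\ge\frac{\lambda}{5N^2}\,D' .
\end{equation}
If in addition every $L_k$ is a local test, then $N\ge\lambda/5$.
\end{theorem}

\begin{IEEEproof}
Let $\epsilon=\mu(E)$. The two conditional laws of $z$ agree off $E$. On $E$ they are $(3/4,1/4)$ and $(1/4,3/4)$ in some order. Hence $D=D'=(\epsilon/2)\log3$.

A group that omits $z$ has $D_A=0$. Since $D_A$ increases with $A$, it suffices to consider a group that omits exactly one coordinate $i$ of $(a,b)$. Let $\pi$ be the conditional probability of $E$ given the other coordinates of $(a,b)$. Let $p_0$ and $p_1$ be the conditional probabilities of $z=1$ given these coordinates, under $f_0$ and $f_1$. Then $|p_1-p_0|\le\pi/2$ and $p_0(1-p_0)\ge3/16$. Bounding the divergence by the $\chi^2$-divergence gives
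\begin{equation}\label{chi}
D_A\le\E_\mu\frac{(p_1-p_0)^2}{p_0(1-p_0)}\le\frac43\E_\mu[\pi^2]=\frac43\E_\mu[\pi\mathbf 1_E].
\end{equation}
Let $e_i$ be the value of $(a,b)$ with a single one, in coordinate $i$. It lies outside $E$ and has probability $\lambda\mu(E_0)$. Thus $\pi=1/(1+\lambda)$ on $E_0$, and (\ref{chi}) yields
\[
D_A\le\frac43\left(\frac{\mu(E_0)}{1+\lambda}+\mu(E_1)\right)\le\frac{8\epsilon}{3(1+\lambda)}\le\frac{5D}\lambda .
\]

For (\ref{conv2}), note that $\ell(0,0,1)-\ell(0,0,-1)=2\log3$. Some $L_k$ therefore differs by at least $2/N$ between these two points. This statistic depends on $z$, so its group omits a coordinate $i$ of $(a,b)$. For one value of $z$ we then have $|L_k(e_i,z)|=|L_k(0,0,z)|\ge1/N$. Under $f_0$, the point $(e_i,z)$ has probability at least $\lambda\mu(E_0)/4\ge\lambda\epsilon/8\ge\lambda D'/5$. This proves (\ref{conv2}).

Finally, if all $L_k$ are local tests, then (\ref{testfacts}) and (\ref{conv1}) give $D=\sum_k\E_1L_k\le5ND/\lambda$.
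\end{IEEEproof}

The graphs and alphabets in Example \ref{ex:binary} do not depend on $\lambda$. Letting $\lambda\to\infty$, and recalling Theorems \ref{thm:compute} and \ref{thm:detect}, we arrive at the main result.

\begin{corollary}\label{main}
For all $\omega_0,\omega_1\ge1$, the following are equivalent: $r$ is sufficient for detection; $r$ is sufficient for computation; $r\ge\omega_0+\omega_1-1$.
\end{corollary}

\subsection{The Case of Gaussian Observations}

The examples in \cite{chen} are Gaussian, so it is natural to ask whether Gaussian changes can hide equally well. Put $\underline\omega=\min\{\omega_0,\omega_1\}$ and $\overline\omega=\max\{\omega_0,\omega_1\}$. Two covariance changes determine the answer.

\begin{example}\label{ex:chains}
The observations are $x=(a_1,\dots,a_m,b_1,\dots,b_n)$, where $n\ge1$ and $n\in\{m-1,m\}$. Put $\alpha=\sum_ia_i$, $\beta=\sum_jb_j$ and $\theta=1/(2m)$. For $\lambda>0$, let
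\begin{equation}\label{gauss}
g\propto\exp\Big(-\frac{\|x\|^2}2-\frac\lambda2(\alpha^2+\beta^2)-\theta\sum_{i\le j}a_ib_j\Big),\qquad g'\propto g\,e^{\theta\alpha\beta}.
\end{equation}
The cross term of $g'$ is $\theta\sum_{i>j}a_ib_j$. Both cross terms are at most $\|x\|^2/4$ in magnitude, so $g$ and $g'$ are Gaussian pdfs.

In the list $a_m,\dots,a_1,b_n,\dots,b_1$, the graph of $g$ joins sensors at most $n$ places apart. In the list $a_1,\dots,a_m,b_1,\dots,b_n$, the graph of $g'$ joins sensors at most $m-1$ places apart. Both graphs are chains of overlapping cliques, of sizes $n+1$ and $m$ respectively.
\end{example}

\begin{example}\label{ex:singular}
Take $M=\overline\omega$ sensors and the two pdfs $\mathcal N(0,I)$ and $\mathcal N(0,I-(1-\epsilon)\mathbf 1\mathbf 1^\top/M)$, with $0<\epsilon<1$. Their graphs are empty and complete, respectively.
\end{example}

\begin{theorem}\label{thm:gauss}
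If $f_0$ and $f_1$ are restricted to be Gaussian, the smallest size sufficient for detection is
\begin{equation}\label{rG}
r_{\rm G}=\begin{cases}2\underline\omega-1,&\omega_0=\omega_1,\\ \max\{\overline\omega,\,2\underline\omega\},&\omega_0\ne\omega_1 .\end{cases}
\end{equation}
\end{theorem}

\begin{IEEEproof}
\emph{A comparison.} Let $d$ be either of the two divergences between $\mathcal N(\nu,\Sigma)$ and $\mathcal N(0,I)$, and let $\Delta=\|\nu\|^2+\|\Sigma-I\|_F^2$. There is an absolute constant $c\ge1$ such that
\begin{equation}\label{frob}
\min\{d,\Delta\}\le1/c\quad\Longrightarrow\quad\Delta/c\le d\le c\Delta .
\end{equation}
Indeed, let $\varphi(t)=t-1-\log t$ and let $s_k$ be the eigenvalues of $\Sigma$. Then $2d$ equals $\|\nu\|^2+\sum_k\varphi(s_k)$ or $\nu^\top\Sigma^{-1}\nu+\sum_k\varphi(1/s_k)$. For large $c$ the hypothesis forces $s_k\in[1/2,2]$, where $\varphi(s_k)$ and $\varphi(1/s_k)$ are comparable to $(s_k-1)^2$.

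When $\nu=0$, the log-likelihood ratio has variance $\frac12\sum_k(1-1/s_k)^2$ under $\mathcal N(0,I)$. So for zero-mean Gaussian pairs, both divergences are of the same order as this variance whenever it tends to zero.

\emph{Necessity.} Let $\lambda\to\infty$ in Example \ref{ex:chains}, and take variances under $g$. Its precision matrix $J$ satisfies $x^\top Jx\ge\|x\|^2/2+\lambda(\alpha^2+\beta^2)$. Hence each coordinate has variance at most $2$, and $\alpha$ and $\beta$ have variance at most $1/\lambda$. They also have variance at least $1/(1+\lambda)$, which is the conditional variance of one coordinate given all the others. Now
\[
\operatorname{Var}(\alpha\beta)=\operatorname{Var}(\alpha)\operatorname{Var}(\beta)+\operatorname{Cov}(\alpha,\beta)^2 ,
\]
so both divergences between $g$ and $g'$ are of order $\lambda^{-2}$.

Next omit the sensor $a_i$, and use $\alpha$ as a coordinate in its place. The terms of $\log g$ that contain $\alpha$ are $-(1+\lambda)\alpha^2/2+\alpha y$, where $y=\sum_{k\ne i}a_k-\theta\sum_{j\ge i}b_j$. In $\log g'$, the quantity $y$ is replaced by $y+\theta\beta$. After integrating out $\alpha$, the log-likelihood ratio of the remaining sensors is
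\[
\frac{2\theta y\beta+\theta^2\beta^2}{2(1+\lambda)}+\text{constant},
\]
which has variance $O(\lambda^{-3})$. The same holds if some $b_j$ is omitted. Thus every proper subgroup retains only a fraction $O(1/\lambda)$ of either divergence, and all $m+n$ sensors are needed.

If $\omega_0=\omega_1\ge2$, take $m=\underline\omega$ and $n=m-1$ to get the lower bound $2\underline\omega-1$. The case $\omega_0=\omega_1=1$ is trivial. If $\omega_0\ne\omega_1$, take $m=n=\underline\omega$ and assign $g$ to the hypothesis with the larger cliques. This gives the lower bound $2\underline\omega$.

In Example \ref{ex:singular}, both divergences tend to infinity as $\epsilon\to0$. Every proper marginal covariance has eigenvalues in $[1/M,1]$, so the divergences of proper subgroups stay bounded. This gives the lower bound $\overline\omega$.

\emph{Sufficiency.} If $\omega_0=\omega_1$, apply Theorem \ref{thm:detect}. Otherwise let $\delta=\max_{|A|\le r_{\rm G}}D_A$. We may assume that $M\ge2$.

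Suppose first that $\delta\le1/(cM)^2$. Choose $i$ with $\omega_i=\underline\omega$. Along a perfect ordering of $\G_i$, let $Y_u$ be the standardized residual of $X_u$ given its earlier neighbors under $f_i$. The vector $Y$ is an invertible affine function of $X$ and is $\mathcal N(0,I)$ under $f_i$. Each pair $(Y_u,Y_v)$ depends on at most $2\underline\omega$ sensors, so its divergence is at most $\delta$. Applying (\ref{frob}) to every pair and summing shows that the whole vector has $\Delta\le cM^2\delta\le1/c$. A second application gives $D\le c^2M^2\delta$.

Suppose next that $\delta>1/(cM)^2$. Now let $Y_v$ be the standardized residuals for $f_0$, and let $H$ denote differential entropy. Then
\begin{equation}\label{large}
D=H(f_0)-H(f_1)+\frac12\sum_v\big(\E_1Y_v^2-1\big).
\end{equation}
The statistic $Y_v^2/4-\frac12\log2$ is a local test on at most $\omega_0$ sensors. By (\ref{testfacts}), $\E_1Y_v^2\le4\delta+2$.

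Let $\sigma_{i,u}^2$ be the conditional variance of $X_u$ given $X_{T_{1,u}}$ under $f_i$. Conditioning on fewer variables cannot lower entropy, and $f_1$ is Markov on $\G_1$. Therefore $H(f_0)-H(f_1)\le\sum_u\log(\sigma_{0,u}/\sigma_{1,u})$. The formula for the divergence of two scalar Gaussian laws gives
\[
\log(\sigma_{0,u}/\sigma_{1,u})-\tfrac12\le D_{T_{1,u}\cup\{u\}}\le\delta .
\]
Substituting into (\ref{large}), we conclude that $D\le M(3\delta+1)\le(3M+c^2M^3)\delta$.
\end{IEEEproof}

Thus Gaussian changes need the full size $r^*$ whenever $|\omega_0-\omega_1|\le1$. Once $\overline\omega\ge2\underline\omega$, groups of $\overline\omega$ sensors suffice for detection.

\section{Numerical Results}\label{sec:num}

The loss in Example \ref{ex:binary} can be evaluated without simulation. Let $\omega_0,\omega_1\ge2$ and $\eta\to0$. A group that omits one coordinate of $(a,b)$ then sees a change only when all its other coordinates of $(a,b)$ are zero. Write $d(\cdot\|\cdot)$ for the binary divergence and put $p=3/4-1/(2+2\lambda)$. The asymptotic delay of the best group of $r^*-1$ sensors, relative to the optimum, is
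\begin{equation}\label{ratio}
\frac{D}{\max_{|A|<r^*}D_A}=\frac{\log3}{2(1+\lambda)\max\{d(3/4\|p),\,d(p\|3/4)\}} .
\end{equation}
Table \ref{tab} compares (\ref{ratio}) with the bound in Theorem \ref{thm:converse}. The ratio grows like $0.82\lambda$ and does not depend on the clique sizes. Adding the one missing sensor returns it to $1$.

\begin{table}[h]
\centering
\caption{Relative delay of the best group of $r^*-1$ sensors in Example \ref{ex:binary}.}\label{tab}
\begin{tabular}{lccc}
\hline
$\lambda$ & 9 & 99 & 999\\
\hline
Exact value from (\ref{ratio}) & 8.6 & 82.8 & 824\\
Lower bound $\lambda/5$ from (\ref{conv1}) & 1.8 & 19.8 & 199.8\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:concl}

When a change alters the graph of a DGM, the amount of local pooling needed for QCD is bounded by the two clique sizes, however complicated the union graph may be. Groups of $\omega_0+\omega_1-1$ sensors can compute the optimum statistic from terms whose magnitudes reflect evidence, and one such group always detects the change within a bounded factor of the optimum delay. No smaller size guarantees either property. For detection with Gaussian data, the exact size is given by (\ref{rG}).

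Two finer points are settled here only for trees. At size $r^*$, the best factor in (\ref{detect}) has been shown to lie between $M/r^*$ and $M^2$. If every statistic must be a local test, and their number may depend only on the graphs, Theorems \ref{thm:identity} and \ref{thm:converse} show that the smallest size is $r^*$ or $r^*+1$, and we have not determined which.

\end{document}
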